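\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cI}{\mathcal I}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\title[The Limits of Submodular Menus]{The Limits of Submodular Menus in\\ Monopoly Insurance Markets with Adverse Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

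\begin{abstract}
We ask how much is lost by requiring insurance coverage to increase with the agent's hidden type, when all parties have Yaari Dual Utilities and types are ordered. Under regularity conditions, menus of this kind are known to be optimal. Without those conditions, they can lose everything. Define the width of a menu as the largest number of its indemnity schedules that pairwise cross. We show that lowering the permitted width from $n$ to $N$ reduces profit by at most a share $1-N/n$ of the first-best gains from trade, and that this constant is best possible for all $N<n$. In the markets that approach the bound, the insurer is risk averse and only the accident probability is private. No feasible menu of width at most $N$ creates any gain from trade in them, while $n$ capped deductibles realize almost all of the first-best gains. For a risk-neutral insurer, and any convex Lipschitz distortion that differs from the identity and has positive slope at zero, we construct markets that unravel at any prescribed width, although a finite menu earns almost the entire first-best surplus. No incentive-efficient menu in either family of markets is submodular. The constructions have finitely many loss levels. They extend to continuous loss distributions, with zero gains replaced by arbitrarily small gains.
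\end{abstract}

\maketitle

\section{Introduction}

An insurer who cannot observe a policyholder's risk may be able to sort policyholders by offering several contracts, or may find that nothing can be sold without a loss. The classical analysis of both outcomes relies on a ranking of contracts by the coverage that they provide. When the loss has only one possible size, this ranking is automatic. When its size is random, one contract may pay more for small losses and another for large losses, and a ranking becomes a restriction on the menu.

The screening literature begins with the binary-loss models of \citet{RS76} and \citet{S77}. \citet{CS12} treat the monopolist's problem for general type distributions, in a setting where incentive compatibility forces coverage to increase with risk. \citet{GMSZ23} allow for random loss sizes and give the agent the Dual Utility of \citet{Y87}. Under a regularity condition, they obtain an optimal menu that is \emph{submodular}, meaning that higher types retain less of each layer of the loss. \citet{GLS25} reach a similar conclusion when the hidden characteristic is the agent's risk attitude. \citet{AG26a} let the type determine both the loss distribution and the risk attitude, and they turn from profit to incentive efficiency. Under additional hypotheses, chiefly a monotone virtual value and a break-even condition, they construct submodular menus that maximize social welfare. More recently, \citet{AG26b} characterize all implementable collections of retentions by cyclical monotonicity, for which submodularity is sufficient. These results do not measure what submodular menus give up when the additional hypotheses fail.

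A second literature, starting with \citet{A70}, asks when trade is impossible. For binary losses, \citet{H13} shows that this happens exactly when no type is willing to pay the pooled cost of the types who are at least as risky. \citet{AMS21} extend this criterion to one-dimensional trades under single crossing and a further condition on preferences, and they examine the tightness of these assumptions. In these settings, whether any menu can be profitable is decided by testing one contract at a time.

In this paper, we show that neither the submodular structure nor the one-contract test extends to the general model of \citet{AG26a}, even approximately. We measure the departure from ranked coverage by the \emph{width} of a menu, which is the largest number of its indemnity schedules that pairwise cross. Submodular menus have width one, and a menu of $N$ contracts has width at most $N$. A market \emph{unravels at width $N$} if no incentive-compatible and individually rational menu of width at most $N$ creates any gain from trade.

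We begin with a bound that holds in every market. If $\Pi_N$ is the supremum of profit at width at most $N$, and $\Gamma$ denotes the first-best gains from trade, then
\[
\Pi_n-\Pi_N\le \Big(1-\frac Nn\Big)\,\Gamma,\qquad 1\le N<n.
\]
Our main result, Theorem \ref{th:sharp}, shows that the constant is best possible for every pair $N<n$, and that it is approached by markets that unravel at width $N$. In these markets the type is simply the probability of an accident, the severity distribution is common to all types, and both parties have convex distortions. Already for $N=1$ and $n=2$, every feasible submodular menu is payoff-equivalent to no insurance, whereas two capped deductibles realize almost all of $\Gamma$ and leave almost half of it to the insurer.

We then show that unravelling does not depend on specially chosen preferences. Let the insurer be risk neutral, and give the agent any convex Lipschitz distortion that differs from the identity and has positive slope at zero. Theorem \ref{th:neutral} provides stochastically ordered losses for which the market unravels at any prescribed width, while a finite menu of layered contracts earns almost all of $\Gamma$. If the distortion is sufficiently steep at one, then two positive loss levels suffice for a profitable market to unravel at that width. Both theorems use discrete losses. After a small perturbation to continuous losses and strictly ordered risk attitudes, menus of the prescribed width realize an arbitrarily small share of $\Gamma$, and none of them is incentive efficient.

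The closest lower bounds come from multi-good pricing. \citet{BCKW15} and \citet{HN19} show that simple mechanisms can earn a negligible fraction of the optimal revenue. Our risk-neutral construction borrows their device of placing types on geometrically separated scales, together with the gap sequences and planar shells of \citet{HN19}. It also encodes unordered goods as ordered layers, and a reduction in this spirit appears in \citet{CRTT22}. In those models, however, the seller has no type-dependent cost. Giving the goods away attains the first best in the model of \citet{HN19}, and $N$ menu entries always earn at least $N/n$ of the revenue of $n$ entries (their Proposition 3.1). Our upper bound adapts their sub-menu argument. Under adverse selection the multiplicative guarantee disappears, and we identify the sharp additive guarantee that replaces it. Our lower bounds apply to total gains from trade as well as to profit, and to infinite menus of bounded width.

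Section \ref{sec:market} describes the market, and Section \ref{sec:width} gives the general bound. Sections \ref{sec:prob} and \ref{sec:neutral} present the two constructions, and Section \ref{sec:conclusion} closes with open questions. Background material and proofs are collected in the Appendices.

\section{The Insurance Market}\label{sec:market}

We use the model of \citet{AG26a}. The agent's private type $\theta$ has distribution $\mu$ on $\Theta=[\underline\theta,\bar\theta]$. Type $\theta$ faces a loss $L_\theta\in[0,\bar L]$, with distribution function $F_\theta$ and survival function $S_\theta=1-F_\theta$. The agent and the insurer have Dual Utilities with distortions $g_\theta$ and $g^{In}$, which are non-decreasing maps of $[0,1]$ into itself that fix $0$ and $1$. A convex distortion expresses strong risk aversion. By a \emph{market} we mean primitives that satisfy the following.

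\begin{assumption}\label{ass:market}
\leavevmode
\begin{enumerate}
\item The prior $\mu$ has a continuous and strictly positive density.
\item $F_\theta(l)$ is non-increasing in $\theta$, and Lipschitz in $\theta$ uniformly in $l$.
\item $g_\theta(t)$ is non-increasing in $\theta$, and Lipschitz in $(\theta,t)$.
\item $g^{In}\ge g_\theta$ for every $\theta$.
\end{enumerate}
\end{assumption}

These are Assumptions 4.4, 4.7, and 4.8 of \citet{AG26a}, together with their condition on the prior. We allow the losses to have atoms, and we return to continuous distributions in Section \ref{sub:continuous}. In our two constructions $g_\theta$ does not depend on $\theta$, so both of the type orderings considered in that paper hold.

Let $\cI$ be the set of non-decreasing $1$-Lipschitz functions $I$ on $[0,\bar L]$ with $I(0)=0$. A contract $(I,p)$ consists of an indemnity $I\in\cI$ and a premium $p\ge0$, and $(0,0)$ is the null contract. An indemnity is \emph{layered} if $I'\in\{0,1\}$ a.e., and it is a \emph{capped deductible} if $I(l)=\min\{(l-a)^+,c\}$ for some $a,c\ge0$. Write $h_\theta(s)=1-g_\theta(1-s)$ and $h^{In}(s)=1-g^{In}(1-s)$. The agent's willingness to pay and the insurer's cost are
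\begin{equation}\label{eq:AC}
A_\theta(I)=\int_0^{\bar L}h_\theta(S_\theta(l))\,I'(l)\,dl
\quad\text{and}\quad
C_\theta(I)=\int_0^{\bar L}h^{In}(S_\theta(l))\,I'(l)\,dl.
\end{equation}
Relative to no insurance, the contract gives the agent $A_\theta(I)-p$ and the insurer $V_\theta(I,p)=p-C_\theta(I)$. The surplus $D_\theta(I)=A_\theta(I)-C_\theta(I)$ is nonnegative, and it is largest under full insurance, $I=\mathrm{id}$.

A menu is a measurable family of contracts $m=(I_\theta,p_\theta)_{\theta\in\Theta}$. Its rent, profit, and gains from trade are
\[
w_m(\theta)=A_\theta(I_\theta)-p_\theta,\qquad
\Pi(m)=\int_\Theta V_\theta(I_\theta,p_\theta)\,d\mu,\qquad
G(m)=\int_\Theta D_\theta(I_\theta)\,d\mu.
\]
They satisfy
\begin{equation}\label{eq:split}
\Pi(m)+\int_\Theta w_m\,d\mu=G(m)\le\Gamma:=\int_\Theta D_\theta(\mathrm{id})\,d\mu.
\end{equation}

\begin{definition}
A menu is \emph{truthful} if $w_m(\theta)\ge\max\{0,\,A_\theta(I_{\theta'})-p_{\theta'}\}$ for all $\theta,\theta'$. It is \emph{feasible} if it is truthful and $\Pi(m)\ge0$. A feasible menu $m$ is \emph{incentive efficient} if there is no feasible $\tilde m$ with $w_{\tilde m}\ge w_m$ $\mu$-a.e.\ and $\Pi(\tilde m)\ge\Pi(m)$ that strictly benefits the insurer or a set of types of positive measure.
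\end{definition}

Feasibility is thus incentive compatibility together with individual rationality for both parties. Up to an additive constant, the social welfare function of \citet{AG26a} is
\[
W_{\eta,\alpha}(m)=\alpha\int_\Theta w_m\,d\eta+(1-\alpha)\,\Pi(m),
\]
where $\alpha\in(0,1)$ and $\eta$ is a probability measure equivalent to $\mu$. By their Theorem 3.6, its maximizers over feasible menus are incentive efficient.

The contracts of a truthful menu lie in $\cX=\cI\times[0,\bar L]$, which is compact when $\cI$ carries the supremum norm.

\begin{definition}
An \emph{offer} is a closed set $B\subset\cX$ that contains the null contract. Let $B_\theta$ be the set of maximizers of $A_\theta(I)-p$ over $B$. A menu is \emph{generated} by $B$ if it assigns an element of $B_\theta$ to each $\theta$. The offer \emph{guarantees} a property if every menu that it generates has this property.
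\end{definition}

Generated menus are truthful. When counting the contracts of an offer, we omit the null contract.

\section{Menus of Bounded Width}\label{sec:width}

\begin{definition}
Two indemnities \emph{cross} if neither is pointwise greater than or equal to the other. A set of indemnities no two of which cross is a \emph{chain}. The \emph{width} of a menu is the supremum of the sizes of its sets of pairwise crossing indemnities. We write $\Pi_N$ for the supremum of $\Pi(m)$ over truthful menus of width at most $N$.
\end{definition}

A menu is submodular if $I_\theta'$ is non-decreasing in $\theta$. Such a menu has width one. So does every menu whose retention $l-I_\theta(l)$ is pointwise monotone in $\theta$, and every menu made up only of deductibles, only of quota shares, or only of policy limits.

\begin{theorem}\label{th:upper}
In every market, for all $1\le N<n$ and every truthful menu $m$ of width at most $n$,
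\[
\Pi_N\ge\Pi(m)-\Big(1-\frac Nn\Big)G(m).
\]
In particular, $\Pi_n-\Pi_N\le(1-N/n)\,\Gamma$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

When some contracts are withdrawn, the insurer may lose the surplus that they created and still concede the same rents through the contracts that remain. This is why the bound is additive, and it leaves room for the following possibility.

\begin{definition}
A market \emph{unravels at width $N$} if $G(m)=0$ for every feasible menu $m$ of width at most $N$.
\end{definition}

\begin{proposition}\label{prop:efficient}
Suppose that a market unravels at width $N$ and that some truthful menu has positive profit. Then $\Pi_N=0$, and $W_{\eta,\alpha}$ vanishes on all feasible menus of width at most $N$, for every $(\eta,\alpha)$. Moreover, incentive-efficient menus exist, and each of them has width greater than $N$.
\end{proposition}

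\begin{proof}
If $m$ is feasible and has width at most $N$, then \eqref{eq:split} gives $\Pi(m)=0$ and $w_m=0$ a.e. Any truthful menu with positive profit therefore dominates $m$. For existence, apply Lemma \ref{le:compact} to a maximizing sequence of feasible menus for $W_{\eta,\alpha}$. The limit menu is feasible, and by bounded convergence it is a maximizer. Hence it is incentive efficient.
\end{proof}

\section{The Case of Hidden Accident Probabilities}\label{sec:prob}

We now show that Theorem \ref{th:upper} cannot be improved, even when private information concerns only the frequency of the loss.

\begin{theorem}\label{th:sharp}
Let $1\le N<n$ and $0<\eps<1-N/n$. There is a market with $\Theta=[0,1]$ and $\Gamma>0$ that has the following properties.
\begin{enumerate}
\item Type $\theta$ has an accident with probability $\theta$, and no loss otherwise. The severity of the accident takes $n$ positive values, and its distribution does not depend on $\theta$.
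\item All types have the same distortion $g$, and both $g$ and $g^{In}$ are convex and Lipschitz.
\item The market unravels at width $N$.
\item An offer of $n$ capped deductibles guarantees
\[
G(m)\ge(1-\eps)\,\Gamma
\quad\text{and}\quad
\Pi(m)\ge\Big(1-\frac Nn-\eps\Big)\Gamma.
\]
\end{enumerate}
Consequently, for all $1\le N<n$, the supremum of $(\Pi_n-\Pi_N)/\Gamma$ over markets with $\Gamma>0$ equals $1-N/n$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

The severity in this market has $n$ layers. Each is much longer than the previous one and much less likely to be reached, so that all layers have the same expected payout. The two distortions differ only near one tail probability. A low-risk type therefore gains from insuring only the layer that it reaches with roughly that probability.

The prior has $n$ low-risk groups, one for each layer and each worth one unit of surplus, as well as a high-risk group with no surplus. The high-risk group can buy any contract meant for the others, and its size is such that it collects about $N$ units of rent per layer of expected payout. A chain that serves $k$ groups must contain a contract whose expected payout is about $k$ layers or more. Hence $N$ chains concede at least as much rent as they create surplus. If the layers are instead sold as mutually exclusive alternatives, the high-risk group can take only one. The menu then creates $n$ units and concedes $N$.

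\begin{remark}
The losses in Theorem \ref{th:sharp} increase with $\theta$ in the likelihood ratio order. Indeed, for $0<\theta<\theta'<1$, the likelihood ratio is $(1-\theta')/(1-\theta)<1$ at zero and $\theta'/\theta>1$ at every positive loss. Strengthening first-order dominance to this order therefore does not help.
\end{remark}

By Proposition \ref{prop:efficient}, no incentive-efficient menu in this market is submodular, and none has a retention that is monotone in the type. The additional hypotheses behind Theorems 4.19 and 4.25 and Proposition 4.23(1) of \citet{AG26a} thus cannot be removed by ironing the virtual value. Any procedure that returns a feasible submodular menu returns the no-insurance payoffs here, whatever the welfare weights. Taking $n=N+1$ also shows that no test based on a bounded number of contracts can decide whether trade is possible.

\section{The Case of a Risk-Neutral Insurer}\label{sec:neutral}

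The preferences and the prior in Theorem \ref{th:sharp} depend on $N$, $n$, and $\eps$. In this section they are given in advance, and we choose only the losses.

\subsection{Unravelling for Given Preferences}

\begin{assumption}\label{ass:neutral}
The insurer is risk neutral, so that $g^{In}(t)=t$. All types have the same convex Lipschitz distortion $g$, which differs from the identity and satisfies $\kappa:=g'(0+)>0$.
\end{assumption}

Under this assumption, $K:=g'(1-)$ lies in $(1,\infty)$. An example is $g(t)=(1-a)t+at^2$ with $0<a<1$, so the agent may be arbitrarily close to risk neutral.

\begin{theorem}\label{th:neutral}
Fix preferences as in Assumption \ref{ass:neutral}, a prior as in Assumption \ref{ass:market}, and $N\ge1$.
\begin{enumerate}
\item For each $\eps\in(0,1)$, there are losses with a common finite set of values that define a market with $\Gamma>0$ that unravels at width $N$, and in which an offer of
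\[
n=N\Big\lceil\frac{3K}{(K-1)\,\eps}\Big\rceil^2
\]
layered contracts guarantees $\Pi(m)\ge(1-\eps)\,\Gamma$.
\item If $K>6^6N^2$, there are losses with values in a common set $\{0,l_1,l_2\}$ that define a market that unravels at width $N$, and in which a finite offer guarantees positive profit.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:neutral}.
\end{proof}

Since no truthful menu earns more than $\Gamma$, the gap in part (1) is the largest possible. By Theorem \ref{th:upper}, any such offer needs at least $N/\eps$ contracts, so the linear dependence on $N$ is optimal. Part (2) uses the fewest possible loss levels. With a single positive level, each indemnity can be replaced by the quota share that pays the same amount at that level, and the resulting menu has width one.

\subsection{Continuous Loss Distributions}\label{sub:continuous}

Say that markets $\cM^i$ \emph{converge} to $\cM$ if they all have the same $\Theta$, $\mu$, and $\bar L$, and if the functionals in \eqref{eq:AC} converge uniformly on $\Theta\times\cI$.

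\begin{proposition}\label{prop:robust}
Suppose that $\cM$ unravels at width $N$, and that a finite offer $B$ guarantees a profit of at least $\pi>0$ in $\cM$. Let $\cM^i$ converge to $\cM$, and let $\eps>0$. For all large $i$, the following hold in $\cM^i$.
\begin{enumerate}
\item Every feasible menu of width at most $N$ has gains from trade of at most $\eps$.
\item The offer $B$ guarantees a profit of at least $\pi-\eps$.
\item Every incentive-efficient menu has width greater than $N$.
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor:continuous}
Consider the markets in which every $F_\theta$ is continuous, all distortions are convex, and, for $0<t<1$, $g_\theta(t)$ is strictly decreasing in $\theta$ and strictly below $g^{In}(t)$.
\begin{enumerate}
\item The constant $1-N/n$ in Theorem \ref{th:upper} is best possible within this class.
\item For all $N\ge1$ and $\eps\in(0,1)$, the class contains a market with a risk-neutral insurer in which feasible menus of width at most $N$ have $G(m)\le\eps\Gamma$, a finite menu of layered contracts earns at least $(1-\eps)\Gamma$, and every incentive-efficient menu has width greater than $N$.
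\end{enumerate}
\end{corollary}

\begin{proof}
Both results are proved in Appendix \ref{app:robust}.
\end{proof}

\begin{remark}
The bound $\eps\Gamma$ cannot be replaced by zero in this class. Here $C_{\bar\theta}(\mathrm{id})<A_{\bar\theta}(\mathrm{id})$. Full insurance at a premium strictly between these two numbers attracts all types near $\bar\theta$, and it is profitable on every buyer because $C_\theta(\mathrm{id})\le C_{\bar\theta}(\mathrm{id})$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

With random loss sizes, an ordering of types does not justify an ordering of contracts. Under the standing assumptions of the Dual Utility model, submodular menus can forgo all gains from trade, even where a finite menu comes close to the first best. In the worst case, reducing the width from $n$ to $N$ costs the insurer exactly the share $1-N/n$ of the first-best gains. A description of efficient menus that is valid in every market must therefore allow arbitrarily many crossing contracts.

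Two questions remain open for a risk-neutral insurer and a fixed distortion. The number of contracts needed in Theorem \ref{th:neutral}(1) lies between the orders $N/\eps$ and $N/\eps^2$, and we have not determined the exact order. We also do not know whether Theorem \ref{th:neutral}(2) holds for every $K>1$.

\appendix
\numberwithin{equation}{section}

\section{Mathematical Background}

We use the following two standard results. The first applies to infinite sets as well as finite ones.

\begin{theorem}[\citealp{D50}]\label{th:dilworth}
A partially ordered set with no $N+1$ pairwise incomparable elements is a union of $N$ disjoint chains, some of which may be empty.
\end{theorem}

\begin{theorem}[{\citealp[Theorem 18.19]{AB06}}]\label{th:mmt}
Let $\varphi$ be a weakly measurable correspondence with nonempty compact values from a measurable space into a separable metric space. Let $f(\theta,x)$ be measurable in $\theta$ and continuous in $x$. Then $\theta\mapsto\arg\max_{x\in\varphi(\theta)}f(\theta,x)$ is measurable, has nonempty compact values, and admits a measurable selection.
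\end{theorem}

If $a:[0,\bar L]\to[0,1]$ is non-increasing and $\ell(u)$ is the length of the interval $\{a>u\}$, then $\int_0^{\bar L}a\,I'\,dl=\int_0^1I(\ell(u))\,du$. Hence $A_\theta$ and $C_\theta$ are non-decreasing for the pointwise order on $\cI$ and $1$-Lipschitz for the supremum norm. They are measurable in $\theta$ by Fubini's theorem. Two applications of Theorem \ref{th:mmt} now give the next lemma.

\begin{lemma}\label{le:select}
Every offer $B$ generates a menu $m_B$ that assigns to each $\theta$ a maximizer of $V_\theta$ over $B_\theta$.
\end{lemma}

Below, a superscript $i$ on a payoff means that it is evaluated in the market $\cM^i$.

\begin{lemma}\label{le:compact}
Let $\cM^i$ converge to $\cM$, and let $m^i$ be truthful in $\cM^i$, with rent $w^i$. There is a truthful menu $m$ in $\cM$ such that, along a subsequence,
\[
w^i\to w_m\ \text{pointwise}\quad\text{and}\quad\limsup_i\Pi^i(m^i)\le\Pi(m).
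\]
If every $m^i$ has width at most $N$, then so does $m$.
\end{lemma}

\begin{proof}
Let $B^i$ be the closure of the set formed by the null contract and the contracts of $m^i$. By continuity, $B^i$ generates $m^i$ in $\cM^i$. The nonempty closed subsets of $\cX$ form a compact space under the Hausdorff distance, so $B^i$ converges to an offer $B$ along a subsequence. Put $m=m_B$.

For each $\theta$, the maximum $w^i(\theta)$ of $A^i_\theta(I)-p$ over $B^i$ converges to the maximum $w_m(\theta)$ of $A_\theta(I)-p$ over $B$. Every limit point of the contracts $m^i(\theta)$ thus belongs to $B_\theta$, and so $\limsup_iV^i_\theta(m^i(\theta))\le V_\theta(m(\theta))$. All of these payoffs are bounded by $\bar L$ in absolute value, and Fatou's lemma gives the profit inequality.

Finally, crossing is an open condition, and the zero indemnity crosses nothing. If $B$ contained $N+1$ pairwise crossing indemnities, then so would $m^i$ for large $i$.
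\end{proof}

\section{Proofs of Main Results}

\subsection{Proof of Theorem \ref{th:upper}}\label{app:upper}

By Theorem \ref{th:dilworth}, the indemnities of $m$ can be divided into chains $\cC_1,\dots,\cC_n$. Let $B^k$ be the closure of
\[
\{(I_\theta,p_\theta):I_\theta\in\cC_k\}\cup\{(0,0)\}.
\]
Since crossing is an open condition, the indemnities in $B^k$ still form a chain. For $J\subset\{1,\dots,n\}$ with $|J|=N$, let $B^J=\bigcup_{k\in J}B^k$ and $m^J=m_{B^J}$. This menu is truthful and has width at most $N$.

Fix $\theta$. Truthfulness of $m$ gives $w_{m^J}(\theta)\le w_m(\theta)$. Since surplus is nonnegative,
\[
V_\theta(m^J(\theta))\ge-w_{m^J}(\theta)\ge-w_m(\theta).
\]
For at least a fraction $N/n$ of the sets $J$, the contract $(I_\theta,p_\theta)$ lies in $B^J$. It is then among the best contracts for $\theta$ in $B^J$, and the choice of $m^J$ gives
\[
V_\theta(m^J(\theta))\ge V_\theta(I_\theta,p_\theta)=D_\theta(I_\theta)-w_m(\theta).
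\]
Averaging over $J$, integrating over $\theta$, and using \eqref{eq:split}, we obtain
\[
\Pi_N\ge\frac Nn\,G(m)-\int_\Theta w_m\,d\mu=\Pi(m)-\Big(1-\frac Nn\Big)G(m).
\]
The second assertion follows from $G(m)\le\Gamma$. \qed

\subsection{Proof of Theorem \ref{th:sharp}}\label{app:sharp}

Let $\delta\in(0,1/4]$, $b=1/\delta$, and $\beta=\delta^{n+1}$. In this proof, the layer indices $j$ and $k$ run over $0,\dots,n-1$.

\subsubsection{The market}
Set $l_0=0$, $l_{j+1}=l_j+b^j$, and $\bar L=l_n$. The severity $Z$ takes the values $l_1,\dots,l_n$, with $\bbP(Z\ge l_{j+1})=\delta^j$. Thus $S_\theta=\theta\delta^j$ on $[l_j,l_{j+1})$. Define the preferences by
\[
h(s)=\frac s2+\frac12\min\Big\{\frac s\beta,\,1\Big\},\qquad
h^{In}(s)=\frac s2+\frac12\min\Big\{\frac s\beta,\,\frac{1+s/\beta}{3},\,1\Big\}.
\]
Both functions are increasing, concave, and Lipschitz, and they fix $0$ and $1$. The corresponding distortions $g$ and $g^{In}$ are therefore convex. Moreover, $h(s)-h^{In}(s)=\frac12\tau(s/\beta)\ge0$, where
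\[
\tau(u)=\begin{cases}(2u-1)/3,&1/2\le u\le1,\\ (2-u)/3,&1\le u\le2,\\ 0,&\text{otherwise.}\end{cases}
\]

Let $\theta_j=\beta b^j\le\delta^2$, $T_j=[\theta_j,(1+\delta)\theta_j]\subset[0,\delta]$, and $T_*=[1-\delta,1]$. Choose probability measures $\nu_j$ and $\nu_*$ with smooth densities supported in $T_j$ and $T_*$. With $\mathcal L$ denoting Lebesgue measure on $[0,1]$, put
\[
\nu=\beta\mathcal L+\sum_j6\delta^j\nu_j+\lambda\nu_*,
\qquad
\lambda=\frac{2}{1-2\delta}\Big(\frac N{1-\delta}+2\delta\Big),
\]
and let $\mu=\nu/\nu(\Theta)$. Assumption \ref{ass:market} and properties (1) and (2) hold. The remaining claims are unaffected by a rescaling of the prior, so we compute $G$, $\Pi$, and $\Gamma$ with $\nu$.

For $I\in\cI$, let $x_j(I)=\delta^j\big(I(l_{j+1})-I(l_j)\big)\in[0,1]$ be the covered fraction of layer $j$, and let $e(I)=\bbE[I(Z)]$. Since $\bbP(Z=l_{j+1})\ge(1-\delta)\delta^j$,
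\begin{equation}\label{eq:e}
e(I)=\sum_jx_j(I)
\quad\text{and}\quad
e(I)\ge(1-\delta)\sum_j\delta^jI(l_{j+1}).
\end{equation}
From \eqref{eq:AC},
\begin{equation}\label{eq:AD}
A_\theta(I)=\frac12\sum_j\big(\theta+\min\{\theta/\beta,b^j\}\big)\,x_j(I),
\qquad
D_\theta(I)=\frac12\sum_jb^j\,\tau(\theta/\theta_j)\,x_j(I).
\end{equation}
Because $\theta_j\le\delta^2$ and $\beta b^{n-1}=\delta^2$, it follows that
\begin{equation}\label{eq:Dsmall}
D_\theta=0\ \text{ for }\theta\ge\delta,
\qquad
\beta D_\theta(I)\le\delta\,e(I)\ \text{ for all }\theta.
\end{equation}
If $\theta\in T_k$, then $\theta/\theta_j\ge4$ for $j<k$, and $\theta/\theta_j\le(1+\delta)\delta<1/2$ for $j>k$. Only layer $k$ then carries surplus, and
\begin{equation}\label{eq:Dgroup}
(1-\delta)\,x_k(I)\le6\delta^kD_\theta(I)\le x_k(I),\qquad\theta\in T_k.
\end{equation}

\subsubsection{Unravelling}
Let $m$ be truthful with width at most $N$, and put $z=\sup_{\theta\le\delta}e(I_\theta)$. Pick any types $t_j\in T_j$. By Theorem \ref{th:dilworth}, the indices split into at most $N$ nonempty classes, in each of which the indemnities $I_{t_j}$ form a chain. If $\hat I$ is the largest indemnity of a class $J$, then \eqref{eq:e} gives
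\[
\sum_{j\in J}x_j(I_{t_j})
\le\sum_{j\in J}\delta^jI_{t_j}(l_{j+1})
\le\sum_j\delta^j\hat I(l_{j+1})
\le\frac z{1-\delta}.
\]
Sum over the classes, and take the supremum over the types $t_j$. Together with \eqref{eq:Dsmall} and \eqref{eq:Dgroup}, this yields
\begin{equation}\label{eq:Gz}
G(m)\le\delta z+\sum_j\sup_{\theta\in T_j}x_j(I_\theta)\le\Big(\frac N{1-\delta}+\delta\Big)z.
\end{equation}

Next, let $\theta\in T_*$ and $t\le\delta$. Truthfulness and \eqref{eq:AD} imply
\[
w_m(\theta)\ge A_\theta(I_t)-p_t\ge A_\theta(I_t)-A_t(I_t)\ge\frac{1-2\delta}{2}\,e(I_t).
\]
Taking the supremum over $t$, we find that total rent is at least
\[
\lambda\,\frac{1-2\delta}{2}\,z=\Big(\frac N{1-\delta}+2\delta\Big)z.
\]
By \eqref{eq:split} and \eqref{eq:Gz}, $\Pi(m)\le-\delta z$. If $m$ is feasible, then $z=0$, and \eqref{eq:Gz} gives $G(m)=0$. This proves (3).

\subsubsection{The offer}
Offer the contracts
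\[
I^j(l)=\min\{(l-l_j)^+,b^j\},\qquad p^j=\frac{b^j-\theta_j}2.
\]
By \eqref{eq:AD},
\begin{equation}\label{eq:choice}
A_\theta(I^j)-p^j=\frac12\Big[\theta+\theta_j-\big(b^j-\theta/\beta\big)^+\Big].
\end{equation}
Let $\theta\in T_k$. For $j\le k$, this utility equals $(\theta+\theta_j)/2$, which is positive and strictly increasing in $j$. For $j>k$, we have $b^j-\theta/\beta\ge b^j/2>\theta_j$, so the utility is below $\theta/2$. Hence type $\theta$ strictly prefers contract $k$ to every alternative.

Let $m$ be any menu generated by the offer. By \eqref{eq:Dsmall} and \eqref{eq:Dgroup},
\[
(1-\delta)\,n\le G(m)\le\Gamma\le(1+\delta)\,n.
\]
By \eqref{eq:choice}, $w_m(\theta)\le(\theta+\delta^2)/2$ for all $\theta$. Since $\sum_j6\delta^j\le8$,
\[
\int_\Theta w_m\,d\nu\le\beta+8\delta+\frac\lambda2\,(1+\delta^2),
\]
and the right side tends to $N$ as $\delta\to0$. By \eqref{eq:split}, property (4) holds for small $\delta$. The last assertion of the theorem follows from (3), (4), and Theorem \ref{th:upper}. \qed

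\subsection{Proof of Theorem \ref{th:neutral}}\label{app:neutral}

Both parts follow from one lemma. The numbers $\gamma_k$ in it are lower bounds on the gaps of \citet{HN19}.

\begin{lemma}\label{le:embed}
Fix the preferences, the prior, and $N$ as in Theorem \ref{th:neutral}. Let $x^0=0$, let $x^1,\dots,x^n\in[0,1]^d$, and let $\gamma_1,\dots,\gamma_n>0$ satisfy
\[
x^k\cdot(x^k-x^i)\ge\gamma_k,\qquad0\le i<k\le n.
\]
For each $\eps'>0$, there are a number $\rho>0$, a market with loss levels $0=l_0<l_1<\dots<l_d$ that unravels at width $N$, and an offer of $n$ contracts, such that
\[
\rho\,\Gamma\le(K-1)\sum_{k=1}^n\|x^k\|_1+\eps'
\]
and the offer guarantees
\[
\rho\,\Pi(m)\ge\sum_{k=1}^n\big(K\gamma_k-\|x^k\|_2^2\big)-KNd-\eps'.
\]
The $k$th indemnity has slope $x^k_j$ on $(l_{j-1},l_j)$.
\end{lemma}

\begin{proof}
We choose small parameters $\xi\in(0,\min_k\gamma_k)$, $\delta\in(0,1/2]$, and $\sigma>0$, in this order. Constants in $O(\cdot)$ may depend on the data and on $\xi$ and $\delta$, but not on $\sigma$, the type, or the menu. Convexity of $g$ gives $g(t)\ge\kappa t$ and $h(s)\le Ks$, and $h(s)/s\to K$ as $s\to0$.

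\smallskip
\emph{Step 1: The market.} Put
\[
b=\delta^{-2},\qquad l_j=l_{j-1}+b^j,\qquad\bar L=l_d,\qquad\Lambda=\frac{KN}{1-\delta}+\delta.
\]
Describe a loss by the values $s_1\ge\dots\ge s_d$ of its survival function on the layers $[l_{j-1},l_j)$. Define $n$ low-risk vectors and $d$ high-risk vectors by
\[
s^k_j=\sigma b^{k-j}(x^k_j+\delta)\quad(1\le k\le n),
\qquad
s^{n+i}_j=\begin{cases}1,&j\le i,\\ s^n_j,&j>i\end{cases}\quad(1\le i\le d).
\]
For small $\sigma$, all low-risk entries are at most $1/2$. Since $b\delta\ge1+\delta$, the entries $s^k_j$ are non-increasing in $j$ and non-decreasing in $k$, for $1\le k\le n+d$.

Form a type interval from closed intervals $T_1,\dots,T_{n+d}$, placed in this order and separated by gaps of length $\sigma^2$. Give $T_k$ length $b^{-k}$ for $k\le n$, and give $T_{n+i}$ length $\sigma\Lambda b^{-i}$. Types in $T_k$ have survival vector $s^k$. Across each gap, use convex combinations of the two adjacent vectors, with a weight that increases smoothly from $0$ to $1$.

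With the uniform prior, this is a market. The prescribed prior is obtained by relabelling types through its distribution function, which is an increasing Lipschitz bijection onto $[0,1]$. Relabelling preserves Assumption \ref{ass:market} and all payoffs. We therefore compute aggregates with Lebesgue measure, and we take $\rho$ to be the length of the type interval divided by $\sigma$.

\smallskip
\emph{Step 2: Bounds in terms of the top rent.} Let $m$ be truthful with width at most $N$. Its rent is constant on each $T_{n+i}$, and we call this value $w_i$. Put $z=w_d$ and $H=\sum_{i=1}^db^{-i}w_i$. The highest type loses $\bar L$ with certainty. For every $\theta$, therefore,
\begin{equation}\label{eq:top}
z\ge I_\theta(\bar L)-p_\theta\ge I_\theta(\bar L)-A_\theta(I_\theta)
=\int_0^{\bar L}g(F_\theta)\,I_\theta'\,dl\ge\kappa\int_0^{\bar L}F_\theta\,I_\theta'\,dl.
\end{equation}
Since $h(S_\theta)-S_\theta\le F_\theta$, it follows that
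\begin{equation}\label{eq:Dz}
D_\theta(I_\theta)\le z/\kappa\quad\text{for every }\theta.
\end{equation}
Profit on a type is at most its surplus, so the gaps contribute at most $O(\sigma^2)z$ to profit.

For $\theta\in T_{n+i}$, the difference $h(S_\theta)-S_\theta$ vanishes on the first $i$ layers. On the other layers it is $O(\sigma)$, while $F_\theta\ge1/2$. By \eqref{eq:top}, $D_\theta(I_\theta)\le O(\sigma)z$. These types have total mass $O(\sigma)$. Thus the high-risk types and the gaps together contribute at most
\begin{equation}\label{eq:high}
-\sigma\Lambda H+O(\sigma^2)z.
\end{equation}

For $\theta\in T_k$ with $k\le n$, \eqref{eq:top} gives $I_\theta(\bar L)\le2z/\kappa$, and so $p_\theta\le A_\theta(I_\theta)\le O(\sigma)z$. A type in $T_{n+i}$ values $I_\theta$ at no less than $I_\theta(l_i)$. Hence $I_\theta(l_i)\le w_i+O(\sigma)z$. Writing $Y(I)=\sum_jb^{-j}I(l_j)$, we conclude that
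\begin{equation}\label{eq:Y}
Y(I_\theta)\le H+O(\sigma)z,\qquad\theta\in T_1\cup\dots\cup T_n.
\end{equation}

\smallskip
\emph{Step 3: Premia along a chain.} Let $c=\sigma K(1+\delta)$ and $s^k_{d+1}=0$. If $\theta\in T_k$ with $k\le n$, and $I\ge\tilde I$, summation by parts gives
\begin{equation}\label{eq:upgrade}
A_\theta(I)-A_\theta(\tilde I)=\sum_j\big(h(s^k_j)-h(s^k_{j+1})\big)(I-\tilde I)(l_j)\le c\,b^k\big(Y(I)-Y(\tilde I)\big).
\end{equation}
Pick any types $t_k\in T_k$, for $k\le n$. By Theorem \ref{th:dilworth}, the indices split into at most $N$ classes whose indemnities form chains. Fix a class $J$. For $0\le k\le n$, let $P_k$ and $Y_k$ be the maxima of $p_{t_i}$ and of $Y(I_{t_i})$ over $i\in J$ with $i\le k$, where an empty maximum is zero. We claim that
\begin{equation}\label{eq:step}
P_k-P_{k-1}\le c\,b^k\,(Y_k-Y_{k-1}),\qquad1\le k\le n.
\end{equation}

Both sides vanish if $k\notin J$. If $k\in J$, let $(\tilde I,\tilde p)$ be a contract with the largest indemnity among the earlier members of $J$, or the null contract if there are none. Then $Y(\tilde I)=Y_{k-1}$ and $\tilde p\le P_{k-1}$. By truthfulness,
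\[
p_{t_k}-P_{k-1}\le p_{t_k}-\tilde p\le A_{t_k}(I_{t_k})-A_{t_k}(\tilde I).
\]
If $I_{t_k}\le\tilde I$, the right side is nonpositive. Otherwise $I_{t_k}\ge\tilde I$, and \eqref{eq:upgrade} bounds it by $c\,b^k(Y_k-Y_{k-1})$. This proves \eqref{eq:step}. Consequently,
\[
\sum_{k\in J}b^{-k}p_{t_k}\le\sum_{k=1}^nb^{-k}P_k
\le c\sum_{i=1}^n(Y_i-Y_{i-1})\sum_{k\ge i}b^{i-k}
\le\frac{c\,Y_n}{1-\delta^2}=\frac{\sigma K}{1-\delta}\,Y_n.
\]

Now sum over the classes, apply \eqref{eq:Y}, and take the supremum over the types $t_k$. The total premium paid by $T_1\cup\dots\cup T_n$, and hence the profit on these types, is at most $\sigma KNH/(1-\delta)+O(\sigma^2)z$. Adding \eqref{eq:high} and using $H\ge b^{-d}z$, we obtain
\[
\Pi(m)\le-\sigma\delta H+O(\sigma^2)z\le-\sigma\big(\delta b^{-d}-O(\sigma)\big)z.
\]
For small $\sigma$, feasibility forces $z=0$. Then $G(m)=0$ by \eqref{eq:Dz}, and the market unravels at width $N$.

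\smallskip
\emph{Step 4: The offer.} Let $I^k$ have slope $x^k_j$ on layer $j$, and let $p^k=\sigma Kb^k(\gamma_k-\xi)$. Write $\mathbf1=(1,\dots,1)$. For $\theta\in T_k$ and $1\le i,k\le n$,
\[
\lim_{\sigma\to0}\frac{A_\theta(I^i)-p^i}{\sigma Kb^k}=(x^k+\delta\mathbf1)\cdot x^i-b^{i-k}(\gamma_i-\xi).
\]
As $\delta\to0$, the right side tends to $-\infty$ if $i>k$, to $\|x^k\|_2^2-\gamma_k+\xi$ if $i=k$, and to $x^k\cdot x^i\le\|x^k\|_2^2-\gamma_k$ if $i<k$. The null contract gives $0\le\|x^k\|_2^2-\gamma_k$. Thus, for small $\delta$ and then small $\sigma$, the types in $T_k$ strictly prefer contract $k$. Their total contribution to profit is
\[
\sigma\big[K(\gamma_k-\xi)-(x^k+\delta\mathbf1)\cdot x^k\big].
\]

On any other type, the insurer loses at most $\bbE[L_\theta]$. On $T_{n+i}$, this is at most $l_i+O(\sigma)\le b^i/(1-\delta^2)+O(\sigma)$. The gaps have mass $O(\sigma^2)$. Hence every generated menu satisfies
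\[
\frac{\Pi(m)}\sigma\ge\sum_{k=1}^n\big[K(\gamma_k-\xi)-(x^k+\delta\mathbf1)\cdot x^k\big]-\frac{\Lambda d}{1-\delta^2}-O(\sigma).
\]
The high-risk types and the gaps contribute $O(\sigma^2)$ to $\Gamma$. Since $h(s)-s\le(K-1)s$,
\[
\frac\Gamma\sigma\le(K-1)\sum_{k=1}^n\big(\|x^k\|_1+d\delta\big)+O(\sigma).
\]
Taking $\xi$, $\delta$, and $\sigma$ sufficiently small, in this order, proves the lemma.
\end{proof}

\subsubsection{Part (1)}
Let $r=\lceil3K/((K-1)\eps)\rceil$, $n=Nr^2$, and $d=r^n$. Index the coordinates by $\omega\in\{1,\dots,r\}^n$, in any order. Set $x^k_\omega=1$ if $\omega_k=1$, and $x^k_\omega=0$ otherwise. Then
\[
\|x^k\|_1=\|x^k\|_2^2=\frac dr,\qquad x^k\cdot x^i=\frac d{r^2}\quad(1\le i<k),
\]
so we may take $\gamma_k=(d/r)(1-1/r)$. Since $KNd=(nd/r)(K/r)$, Lemma \ref{le:embed} gives
\[
\rho\,\Pi(m)\ge\frac{nd}r\Big(K-1-\frac{2K}r\Big)-\eps',
\qquad
\rho\,\Gamma\le\frac{nd}r\,(K-1)+\eps'.
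\]
We have $2K/r\le2\eps(K-1)/3$. For small $\eps'$, therefore, $\Pi(m)>0$ and $\Pi(m)\ge(1-\eps)\Gamma$. All slopes are $0$ or $1$, so the contracts are layered.

\subsubsection{Part (2)}
Let $d=2$ and $M=36N$. Take the $n=M^3$ points of $[0,1]^2$ with polar coordinates
\[
\Big(\frac{M^2+a}{2M^2},\ \frac tM\Big),\qquad1\le a\le M^2,\quad1\le t\le M,
\]
listed in order of non-decreasing radius. All radii lie in $(1/2,1]$. If $x^i$ has a smaller radius than $x^k$, which includes the case $i=0$, then
\[
x^k\cdot(x^k-x^i)\ge\|x^k\|_2\big(\|x^k\|_2-\|x^i\|_2\big)\ge\frac1{4M^2}.
\]
If the radii are equal and $i\ne k$, then $x^k\cdot(x^k-x^i)\ge\frac14\big(1-\cos(1/M)\big)\ge1/(12M^2)$. We may thus take $\gamma_k=1/(12M^2)$, and Lemma \ref{le:embed} gives
\[
\rho\,\Pi(m)\ge\frac{KM}{12}-M^3-2KN-\eps'=N\big(K-6^6N^2\big)-\eps'.
\]
This is positive for small $\eps'$. \qed

\subsection{Proofs of Proposition \ref{prop:robust} and Corollary \ref{cor:continuous}}\label{app:robust}

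\subsubsection{The proposition}
Suppose that (1) fails for infinitely many $i$, and apply Lemma \ref{le:compact} to the corresponding menus. The limit menu is feasible in $\cM$ and has width at most $N$. By \eqref{eq:split} and bounded convergence of the rents, its gains from trade are at least $\eps$. This contradicts unravelling and proves (1).

For (2) and (3), let $v(\theta)$ be the minimum of $V_\theta$ over $B_\theta$, computed in $\cM$. Selecting a minimizer defines a menu generated by $B$, so $\int v\,d\mu\ge\pi$. Along any subsequence, let $m^i$ be a feasible menu of width at most $N$ in $\cM^i$, with rent $w^i$. By (1), $\Pi^i(m^i)\to0$ and $\int w^i\,d\mu\to0$. Passing to a further subsequence, we may assume that $w^i\to0$ a.e.

Let $\hat m^i$ be any menu generated by $B$ in $\cM^i$. Let $\tilde m^i$ give each type the better of its contracts in $m^i$ and $\hat m^i$, with ties resolved in favor of $\hat m^i$. This menu is truthful, and its rent is at least $w^i$. We claim that
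\[
\liminf_iV^i_\theta(\tilde m^i(\theta))\ge v(\theta)\quad\text{whenever }w^i(\theta)\to0.
\]
Since $B$ is finite, $\hat m^i(\theta)\in B_\theta$ for large $i$. This proves the claim along the indices at which $\theta$ takes $\hat m^i(\theta)$. If there are infinitely many other indices, then the utility that $\theta$ obtains from $B$ tends to zero. The null contract then belongs to $B_\theta$, so $v(\theta)\le0$. At those indices the profit on $\theta$ is at least $-w^i(\theta)$, which tends to zero, and the claim follows.

Fatou's lemma now gives $\liminf_i\Pi^i(\tilde m^i)\ge\pi>0$. Thus $\tilde m^i$ is feasible and dominates $m^i$ for large $i$ in the subsequence. There can therefore be no infinite sequence of efficient menus of width at most $N$, which proves (3). Taking $m^i$ to be the null menu gives $\tilde m^i=\hat m^i$, which proves (2). \qed

\subsubsection{The corollary}
Let $\cM$ be a market constructed for Theorem \ref{th:sharp} or Theorem \ref{th:neutral}. Let $Z_0$ be uniform on $[0,1]$ and independent of the loss, and let $\phi:\Theta\to[1/2,1]$ be the increasing affine bijection. For $\zeta\in(0,1)$, keep $\mu$ and $g^{In}$, and set
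\[
L^\zeta_\theta=(1-\zeta)L_\theta+\zeta\bar LZ_0,
\qquad
g^\zeta_\theta=\big(1-\zeta\phi(\theta)\big)\,g+\zeta\phi(\theta)\,g^2.
\]
The distribution function
\[
F^\zeta_\theta(l)=\bbE\Big[F_\theta\Big(\frac{l-\zeta\bar LZ_0}{1-\zeta}\Big)\Big]
\]
is continuous in $l$, and it is non-increasing and uniformly Lipschitz in $\theta$. Each $g^\zeta_\theta$ is a convex distortion, and the family is Lipschitz in $(\theta,t)$. On $(0,1)$ we have $0<g<1$, so $g^\zeta_\theta$ is strictly decreasing in $\theta$ and strictly below $g\le g^{In}$ there. The perturbed market thus belongs to the stated class.

Since $|L^\zeta_\theta-L_\theta|\le\zeta\bar L$, we have $\int_0^{\bar L}|F^\zeta_\theta-F_\theta|\,dl\le\zeta\bar L$. Also $|g^\zeta_\theta-g|\le\zeta$, and both $g$ and $g^{In}$ are Lipschitz. By \eqref{eq:AC}, the perturbed markets converge to $\cM$ as $\zeta\to0$, and their first-best gains converge to $\Gamma>0$. Part (1) now follows by applying Proposition \ref{prop:robust} to the markets of Theorem \ref{th:sharp}. Part (2) follows by applying it to the market of Theorem \ref{th:neutral}(1), constructed with $\eps/2$ in place of $\eps$. \qed

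\end{document}
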